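# On the Convergence of Weighted Fictitious Play in Almost All Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster and Young conjectured that a learning rule needs both random perturbations and a short memory to be sure of reaching a coordination equilibrium. We show that in almost every two-person coordination game it needs neither. It is enough for both players to choose best replies to the same weighted record of all past play. The weights can be fixed in advance, independently of the game, and the ratio of the largest to the smallest can grow as slowly as one likes. The ratio cannot be kept bounded. Nor can the weights come from a fixed nonincreasing discount function: in a single open set of coordination games, every such function leads, from some initial history, to beliefs that stay away from all Nash equilibria.

---

In fictitious play (Brown, 1951) each player chooses a best reply to the frequencies of the other's past choices. These frequencies approach equilibrium in zero-sum games (Robinson, 1951) and in games with identical interests (Monderer and Shapley, 1996), but not in general (Shapley, 1964). Foster and Young (1996) discovered that they can cycle even in a coordination game. Players who draw small independent samples from a bounded memory, by contrast, do learn to coordinate (Young, 1993).

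Foster and Young conjectured that both features of this remedy are indispensable. On this view, a rule that always learns to coordinate must be randomly perturbed, and it must forget the past or discount it rapidly. The conjecture is plausible. Private randomness lets one player move while the other stands still, and a short memory lets a brief coincidence become a convention. We shall see, however, that outside a negligible set of games one can do without both at once.

Consider a finite two-person game with payoffs $(a_{ij},b_{ij})$, in which Row and Column each have at least two strategies. It is a *coordination game* if the two strategy sets can be labeled $1,\dots,n$ so that every pair $(i,i)$ is a strict Nash equilibrium. "Almost every" refers to Lebesgue measure on the payoffs, for each size of game.

A *weighting rule* is an array of numbers $w_{ts}\ge 0$, $1\le s\le t$, with $\sum_s w_{ts}=1$. Given the choices $(i_1,j_1),\dots,(i_t,j_t)$, the *record* at date $t$ is the distribution that places weight $w_{ts}$ on $(i_s,j_s)$. Its marginals $p_t$ and $q_t$ are the *beliefs*. A *$w$-sequence* begins with an arbitrary history of some length $T\ge1$, and for all $t\ge T$ the choice $i_{t+1}$ is a best reply to $q_t$ and $j_{t+1}$ is a best reply to $p_t$. Ties go to the lowest index.[^1] The rule *learns* the game if every $w$-sequence is eventually constant at a strict equilibrium.

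The *spread* at date $t$ is $\max_s w_{ts}/\min_s w_{ts}$. Fictitious play has spread one. Under geometric discounting the spread grows exponentially, and under bounded memory it is eventually infinite.

No weighting rule learns every coordination game, because of a symmetry noted by Fudenberg and Kreps (1993) and Young (1993). Take the $2\times2$ game with $a_{11}=b_{22}=\alpha>0$, $a_{22}=b_{11}=1$, and all other payoffs zero. If the players have always miscoordinated, Row prefers 1 exactly when Column prefers 2. Barring ties, which arise for only countably many $\alpha$, they miscoordinate forever. This argument depends on exact equalities among the payoffs, and the question is whether failure can be confined to such games.

Our main result is that it can. For any $K_t\to\infty$, a single rule with spread at most $K_t$ learns almost every coordination game of every size (Theorem 2). We prepare for it with a simpler rule that only varies the length of memory (Theorem 1). We then show that bounded spread does not suffice (Theorem 3), and that one open set of games defeats every fixed way of discounting the past (Theorem 4).[^2]

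## 2. Fictitious play with a moving horizon

Suppose that both players read the same newspaper, which at date $t$ prints a tally of the last $m_t$ periods. Thus $w_{ts}=1/m_t$ for $t-m_t<s\le t$. The editor knows nothing about the game and fixes the horizons $m_t$ in advance.

A *trap* is a nonempty product set $I\times J$ that contains no strict equilibrium, such that $I$ contains all best replies to mixtures on $J$, and $J$ contains all best replies to mixtures on $I$.[^3] Play that begins in a trap stays there however the past is weighted, so only *trap-free* games can be learned. Coordination games are trap-free, since $j\in J$ implies $j\in I$. So are the weakly acyclic games of Young (1993).

Let $\mu$ be a distribution on strategy pairs. The *margin* of the pair $e=(i,j)$ against $\mu$ is the least advantage that $i$ has over another row, or $j$ over another column, when each player faces the other's marginal of $\mu$. It is nonnegative when $e$ is a pair of best replies, and positive when $e$ is the only such pair. For a nonempty set of pairs $E$, let $\phi(E,e)$ be the largest margin of $e$ against a distribution on $E$. Call the game *generic* if, for all $E$ and $e$,

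i) $\phi(E,e)\ne0$, and

ii) both players have unique best replies to the uniform distribution on $E$.

The function $\phi(E,e)$ is continuous in the payoffs. Adding $c$ to Row's payoffs from $i$ and to Column's payoffs from $j$ raises it by $c$, so its zero set is closed and null. Condition ii) fails only within finitely many hyperplanes. The generic games therefore form an open set of full measure.

**Theorem 1.** *There is a sequence of horizons $m_1,m_2,\dots$ that learns every generic trap-free game, and in particular every generic coordination game.*

**Proof.** Call a nonempty set $E$ of pairs *closed* if it contains every pair that has positive margin against some distribution on $E$. The following fact takes the place of independent sampling.

**Lemma 1.** *In a generic trap-free game, every closed set contains a strict equilibrium.*

**Proof.** Let $E$ be closed, and let $\beta(\mu)$ be the set of pairs of best replies to $\mu$. It is a product set. If $\mu$ is a distribution on $E$ and $e\in\beta(\mu)$, then $\phi(E,e)\ge0$. By i) the inequality is strict, so $e\in E$.

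Assign to each distribution $\mu$ on $E$ the set of all distributions on $\beta(\mu)$. This correspondence maps the simplex of distributions on $E$ into itself, with nonempty convex values and a closed graph. By Kakutani's theorem, some $\mu^*$ is supported on $\beta(\mu^*)=I_0\times J_0\subseteq E$.

Let $I_{n+1}$ consist of all best replies to mixtures on $J_n$, and $J_{n+1}$ of all best replies to mixtures on $I_n$. If $I_n\times J_n\subseteq E$, then the product of any two such mixtures is a distribution on $E$, and hence $I_{n+1}\times J_{n+1}\subseteq E$. The fixed point property gives $I_0\subseteq I_1$ and $J_0\subseteq J_1$, so by induction both sequences increase. They stop at a set $I\times J\subseteq E$ that contains all its best replies. This set is not a trap, so it contains a strict equilibrium. ∎

A *script* is a finite sequence of integers $(m_1,\dots,m_N)$ with $1\le m_n\le n$. To run it from a pair $e$, let $e$ be the first pair of a history, and let the $(n+1)$st pair consist of best replies to the last $m_n$ pairs. Running one script from the last pair of another amounts to running their concatenation, which is again a script. A script run from a strict equilibrium repeats that equilibrium throughout.

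Fix a generic trap-free game and a pair $e$. We claim that some script leads from $e$ to a strict equilibrium. Call a nonempty set $E$ *available* if there is an $\eta>0$ with the following property. For every $L$, some script run from $e$ produces a history in which each member of $E$ has margin at least $\eta$ against the frequencies in some final segment of length at least $L$. Different members may use different segments.

There is an available set. Under the script $(1,1,\dots,1)$ each pair determines the next, so the frequencies in the whole history tend to the uniform distribution on a cycle. By ii) some pair has positive margin against this distribution, and that pair alone forms an available set.

Now let $E$ be available with constant $\eta$, and let $e'$ have positive margin against a distribution $\mu$ on $E$. We may take $\mu$ to be rational. Given $L$, choose a list of $L'\ge L$ members of $E$ whose frequency distribution is $\mu$. Then produce a history whose segments are so long that appending up to $L'$ arbitrary pairs changes the margins by less than $\eta/2$.

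The list can now be played, one entry at a time. To obtain a given member of $E$, let the horizon reach back to the beginning of its segment. At the end, each member of $E$ has margin at least $\eta/2$ against its lengthened segment, and the last $L'$ periods have distribution $\mu$. Thus $E\cup\{e'\}$ is available.

It follows that a maximal available set is closed. By Lemma 1 it contains a strict equilibrium, and one more step plays that equilibrium. This proves the claim.

Finally, a single script works from every starting pair.[^4] Indeed, if a script fails from some pair, append one that works from the pair at which it ended. This does not disturb the cases that already succeeded, so finitely many additions suffice. Every extension of the resulting script also works.

Let $m_1,m_2,\dots$ be obtained by writing down all scripts, one after another. Whatever the initial history, a script that works from every pair begins after it. That script reaches a strict equilibrium, and all later scripts repeat it. Theorem 1 is proved. ∎

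## 3. Fictitious play without forgetting

The rule just described uses no noise, but it often ignores most of the past. We now require every period to be remembered forever, with nearly the same weight as every other.

**Theorem 2.** *Let $K_t\ge1$ and $K_t\to\infty$, however slowly.*

*(a) There is a weighting rule, with spread at most $K_t$ at each date $t$, that learns almost every trap-free game of every size. In particular, it learns almost every coordination game.*

*(b) There is a probability distribution on rules of spread at most $K_t$ with the following property. If each player draws a rule from it independently, then in every coordination game, and from every initial history, they settle on a coordination equilibrium with probability one.*

**Proof.** We construct the weights at random, and at the end we fix one realization.

Let *epoch* $k\ge0$ consist of the dates $2^k,\dots,2^{k+1}-1$. Cut it into consecutive *blocks* of lengths $1,1,2,4,\dots,2^{k-1}$. Epoch 0 is a single block. For $k\ge 1$ put $L_k=\inf\{K_t:t\ge2^k-1\}$, so that $L_k\to\infty$.

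At the start of epoch $k$, every block $B$ of the earlier epochs receives a fresh number

$$\lambda_{kB}=1+(L_k-1)U_{kB},$$

where the $U_{kB}$ are independent and uniform on $[0,1]$. For choices made during epoch $k$, each date in $B$ has raw weight $\lambda_{kB}$, and each elapsed date of epoch $k$ has raw weight 1. Normalizing gives a rule with spread at most $K_t$. In (a) the players share the numbers $U_{kB}$. In (b) each has an independent set.

Fix the game and the initial history, and follow play from the first epoch that begins after this history. Call an epoch *steady* if the same pair is played throughout it. The main danger is that beliefs hover near a mixed equilibrium and play keeps switching, so that there is nothing for the weights to single out. The next lemma excludes this.

**Lemma 2.** *With probability one, infinitely many epochs are steady.*

**Proof.** A *comparison* is an ordered pair of distinct strategies of one player. Let there be $N$ comparisons, and put $\Gamma=4^N$. For a comparison $\pi=(i,i')$ of Row, let

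$$D_\pi(B)=\sum_{s\in B}(a_{ij_s}-a_{i'j_s}),\qquad M_\pi(k)=\max_B|D_\pi(B)|,\qquad Z_\pi(k)=\sum_B\lambda_{kB}D_\pi(B),$$

where $B$ ranges over the blocks before epoch $k$. Make the same definitions for Column. Thus $Z_\pi(k)$ is the weighted advantage of $i$ over $i'$ when epoch $k$ opens.

Call epoch $k$ *decisive* if $|Z_\pi(k)|\ge4\Gamma M_\pi(k)$ for every $\pi$. The condition for $\pi$ is automatic if $M_\pi(k)=0$. Otherwise, condition on the past and on all the new weights except that of a block attaining $M_\pi(k)$. Then $Z_\pi(k)$ is uniform on an interval of length $(L_k-1)M_\pi(k)$.

Given the past, epoch $k$ therefore fails to be decisive with probability at most $8N\Gamma/(L_k-1)$, which tends to zero. By the strong law for bounded martingale differences, the decisive epochs almost surely have density one.

Suppose that epoch $k$ is decisive but not steady. It opens with $\ell\ge1$ repetitions of a pair $(i,j)$, after which someone switches, say Row to $i'$. Put $\pi=(i,i')$ and $g=a_{ij}-a_{i'j}$. Then

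$$Z_\pi(k)\ge0\ge Z_\pi(k)+\ell g .$$

We have $g\neq0$, for otherwise $i$ and $i'$ would be tied throughout and the tie-breaking rule would not permit the switch. The first $\ell$ dates of the epoch contain a whole block of length at least $\ell/4$. If $c_0$ is the least nonzero absolute difference between two payoffs of a player, it follows that

$$M_\pi(k+1)\ge\max\{\ell|g|/4,\;c_0\}\ge\max\{\Gamma M_\pi(k),\;c_0\}. \tag{1}$$

Now consider

$$\Phi(k)=\prod_\pi\max\{M_\pi(k),\;c_0/\Gamma\}.$$

This quantity is positive and nondecreasing. By (1) it grows by a factor of at least $\Gamma=4^N$ in each epoch that is decisive but not steady. But blocks before epoch $k$ have length less than $2^k$, so $\Phi(k)=O(2^{Nk})$. At most $k/2+O(1)$ of the first $k$ epochs can therefore be decisive without being steady, and the lemma follows. ∎

The next lemma says that the weights can select any mixture of recent epochs.

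**Lemma 3.** *Given $\eta>0$ and a probability vector $(\mu_1,\dots,\mu_n)$, there is a $c>0$ such that the following event has probability at least $c$ for all large $k$. For every choice made in epoch $k$, and for $h=1,\dots,n$, the total weight of epoch $k-h$ is within $\eta$ of $\mu_h$.*

**Proof.** Fix $m>n$ and $0<\xi<1$, and let $k>m$. Call a block before epoch $k$ *large* if its length is at least $2^{k-m}$. There are at most $m^2$ large blocks, and the remaining blocks cover at most $(m+1)2^{k-m}$ dates.

The last block of epoch $k-h$ has length $2^{k-h-1}$, so it is large for $h\le n$. Give it the target $2^{h-n}\mu_h\in[0,1]$, and give every other large block the target 0. With probability at least $\xi^{m^2}$, every large block has $U_{kB}$ within $\xi$ of its target.

On this event, divide all raw weights by $(L_k-1)2^k$. Epoch $k-h$ then has mass $2^{-n-1}\mu_h$ and the other dates have mass zero, up to errors whose absolute values sum to at most

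$$\xi+(m+1)2^{-m}+2/(L_k-1).$$

This can be made arbitrarily small in comparison with $2^{-n-1}$ by choosing $\xi$ and $m$ and then taking $k$ large. Normalizing gives the result. ∎

Next we show that a sufficiently long spell at a strict equilibrium is likely to be permanent. Choose $\theta>0$ so that a strategy in a strict equilibrium is the unique best reply whenever its partner has probability at least $1-\theta$. Suppose that a strict equilibrium has been played throughout epochs $k-n,\dots,k-1$.

During epoch $k$, the dates before this spell have total raw weight at most $L_k2^{k-n}$. The last block $B$ of epoch $k-1$ has total raw weight at least $L_kU_{kB}2^{k-2}$. The equilibrium therefore persists through epoch $k$ unless $U_{kB}<2^{2-n}/\theta$ for one of the players. Choose $n_0$ so that

$$\sum_{n\ge n_0}2^{3-n}/\theta\le\tfrac12 .$$

After $n_0$ consecutive epochs at a strict equilibrium, play remains there forever with conditional probability at least $1/2$.

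It remains to get from a steady epoch to such a spell. Suppose that $k$ is large and that $e_0$ is played throughout epoch $k$.

*Shared weights, in a generic trap-free game.* Start from $\{e_0\}$ and repeatedly adjoin a new pair that has positive margin against a distribution on the pairs already listed. This ends in a closed set. By Lemma 1 we obtain a list $e_0,e_1,\dots,e_n$, ending in a strict equilibrium, in which each term after $e_0$ has positive margin against a distribution on its predecessors. Append $n_0$ copies of $e_n$. Now apply Lemma 3 once for each term, with $\eta$ small enough to preserve the margins. With probability bounded away from zero, the following epochs are steady and run through the list.

*Independent weights, in any coordination game.* Let $e_0=(i,j)$. In epoch $k+1$, let both players put nearly all their weight on epoch $k$. They play $(j,i)$. In epoch $k+2$, let Row put nearly all his weight on epoch $k$, and Column nearly all hers on epoch $k+1$. They play $(j,j)$. For $n_0$ further epochs, let both put nearly all their weight on the preceding epoch. By Lemma 3 this too has probability bounded away from zero.

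Let $A$ be the event that play is eventually constant at a strict equilibrium, and let $\mathcal F_k$ be generated by the draws for epochs up to $k$. There are finitely many choices of $e_0$. In both cases, therefore, there is a $c>0$ such that $\Pr(A\mid\mathcal F_k)\ge c$ whenever $k$ is large and epoch $k$ is steady. By Lemma 2 this happens infinitely often. Lévy's zero-one law says that $\Pr(A\mid\mathcal F_k)$ converges almost surely to the indicator of $A$, so $\Pr(A)=1$. This proves (b).

For (a), observe that $A$ is jointly measurable in the weights and the payoffs, and that there are only countably many sizes of game and initial histories. By Fubini's theorem, almost every realization of the shared weights learns almost every trap-free game of every size. Any such realization is the required rule. ∎

## 4. The hide-and-seek game

Two children meet every day in a garden with $r^2$ hiding spots. Each hides a marble in one spot and searches $r$ spots for the other's marble. A child gains 1 by finding the other's marble, and loses 1 if his or her own is found.

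The garden also has three gates, numbered modulo 3. Column leaves by one of them. Row guesses which one, and then points either at the gate he guessed or at the next. Column likes to leave by the gate at which he points. The payoffs from the gates, shown in Table 1, are added to those from the marbles. All choices are simultaneous, and a player's complete set of choices is a *plan*.

| | gate $k-1$ | gate $k$ | gate $k+1$ |
|---|---|---|---|
| guess $k$, point at $k$ | 0, 0 | 1, 1 | 0, 0 |
| guess $k$, point at $k+1$ | −0.099, 0 | 1.001, 0 | 0.051, 1 |

*Table 1. Payoffs from the gates.*

Instead of following a plan, either child may offer a *truce*, which must be addressed to one particular plan of the other. A truce earns 3 against that plan, −30 against any other plan, and 0 against a truce. A plan earns 1 against the truce addressed to it and 0 against any other truce.

Call the resulting game $H_r$. Payoffs between plans lie in $[-1.1,\,2.01]$, so each plan forms a strict equilibrium with the truce addressed to it. These pairs match the two strategy sets, and $H_r$ is a coordination game. To coordinate, someone must offer a truce.

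Given beliefs, let $P_k$ be the probability that Row points at $k$ and $Q_k$ the probability that Column takes gate $k$. Put

$$\psi_k=0.01-Q_{k-1}+Q_{k+1}/2 .$$

**Lemma 4.** *Let $r\ge10^4$ and $\varepsilon=2/r$. Let every payoff of $G$ be within $1/(2r)$ of the corresponding payoff of $H_r$. Then $G$ is a coordination game, and*

*(a) no truce is a best reply to a belief that puts at most 0.01 on truces and at most 0.76 on each plan.*

*If such a belief puts nothing on truces, every best reply has the following properties:*

*(b) the player searches every spot where the other hides with probability above $\varepsilon$;*

*(c) the player hides in a spot that is searched with probability at most $\varepsilon$;*

*(d) Row guesses $k$ only if $Q_k>0.28$, and Column takes $k$ only if $P_k>0.33$;*

*(e) having guessed $k$, Row points at $k$ only if $\psi_k\le0.001$, and at $k+1$ only if $\psi_k\ge-0.001$.*

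**Proof.** The equilibria described above remain strict in $G$, and a best reply in $G$ is within $1/r$ of optimal in $H_r$. Under the hypothesis of (a), a truce earns at most $3(0.76)-30(0.23)<-4$ in $H_r$, while every plan earns at least $-1.1$. This proves (a).

Against plans the payoffs are additive, so the search, the hiding spot and the decision at the gates are each within $1/r$ of optimal. Among the $r$ spots searched, one has probability at most $1/r$, and exchanging it gives (b). The average probability that a spot is searched is $1/r$, which gives (c). At the gates either player can obtain at least $1/3$, while guessing $k$ earns Row at most $Q_k+0.051$. This gives (d). Finally, pointing at $k+1$ rather than $k$ gains $\psi_k/10$, which gives (e). ∎

**Theorem 3.** *For every $K\ge1$ there are a nonempty open set of coordination games and an initial history from which players whose weights have spread at most $K$ never coordinate. This holds even if the weights differ between the players, are random, or depend on the game and the history.*

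**Proof.** Take $r\ge\max\{10^4,8K^2\}$ and let $G$ be as in Lemma 4. Begin with $T=r^2$ periods of plans in which each player hides once in each spot. At date $t$, all weights lie between $1/(Kt)$ and $K/t$.

Fix a player and a spot $x$. Divide the dates on which that player hid at $x$ into *found* and *unfound* dates, according to whether the other searched $x$. We show by induction on $t\ge T$ that no truce has been offered and that each such class has at most $K\varepsilon t+1$ members. This is true at $T$.

If it is true at $t$, then each belief gives any hiding spot, and hence any plan, probability at most

$$(K/t)(2K\varepsilon t+2)\le 3/4 .$$

By Lemma 4, both players follow plans at $t+1$. If $t+1$ is a found date, then by (c) the hider's weight on the earlier found dates was at most $\varepsilon$. If it is an unfound date, then by (b) the seeker's weight on the earlier unfound dates was at most $\varepsilon$. In either case, the class that gains a member previously had at most $K\varepsilon t$ members. This completes the induction. ∎

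For nondecreasing $K_t$, Theorems 2 and 3 together give an exact answer. *Some rule with spread at most $K_t$ learns almost every coordination game if and only if $K_t\to\infty$.*

Large spread is not enough by itself. A *discount function* is a sequence $d(0)\ge d(1)\ge\dots\ge0$ with $d(0)>0$. It defines the rule in which $w_{ts}$ is proportional to $d(t-s)$. Fictitious play, bounded memory, and geometric and hyperbolic discounting are all of this kind.

Say that a rule has *no recall* at date $t$ if $w_{t+1,s}\le w_{ts}$ for all $s\le t$, so that no observation regains weight. Discount functions never have recall. We measure the distance between two pairs of mixed strategies by the larger of the two total variation distances.

**Theorem 4.** *There are a nonempty open set $\mathcal G$ of coordination games and a number $c>0$ with the following property. Suppose that the rule $w$ either*

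*i) from some date on has no recall and no weight above $1/4$, or*

*ii) is given by a discount function.*

*Then every game in $\mathcal G$ has a $w$-sequence in which the players never coordinate and the beliefs eventually remain at distance at least $c$ from every Nash equilibrium, pure or mixed.*

**Proof.** Consider first case i), and suppose that its conditions hold from date $T$ on. Take $r=10^4$ and let $G$ be as in Lemma 4. We use one observation repeatedly. The total weight of a class of dates can rise only when the new date belongs to the class, and then by at most $1/4$.

In the first $T$ periods let both players follow plans in which Row guesses and points at gate 0 and Column takes it. List these dates in decreasing order of $w_{Ts}$, and assign the hiding spots in rotation. Each date assigned to a spot, other than its first, weighs no more than the average of the $r^2$ entries of the list that end with it. Each spot therefore has weight at most $1/4+1/r^2$.

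Each class of found or unfound dates thus starts with weight at most $1/4+\varepsilon$. While these bounds hold, no plan has weight above $1/2+2\varepsilon$, so no truce is offered. By (b) and (c), a class can gain a date only when its weight is at most $\varepsilon$. The bounds therefore hold forever, and the players never coordinate.

We turn to the gates. Let $z(u,v)$ be the weight of the dates on which Row pointed at $u$ and Column took $v$. Say that the record is in *phase $k$* if

$$Q_{k-1}\le0.022,\qquad P_{k-1}\le0.32,\qquad z(u,u+1)\le0.276\ \text{ for all }u. \tag{2}$$

At date $T$ it is in phase 0. We claim that it is always in some phase. Suppose that it is in phase $k$ at date $t$. By (d), at date $t+1$ Row does not guess $k-1$ and Column does not take $k-1$.

Suppose first that Row does not point at $k-1$. Then $P_{k-1}$ and $Q_{k-1}$ do not rise, and the only quantity in (2) that can rise is $z(k,k+1)$. For that to happen Row must guess $k$ and point at $k$, so $\psi_k\le0.001$. Hence at date $t$

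$$z(k,k+1)\le Q_{k+1}\le2(0.022-0.009)=0.026 .$$

At date $t+1$ this weight is at most $0.276$, and the record is still in phase $k$.

Suppose instead that Row points at $k-1=k+2$. He must have guessed $k+1$, so $\psi_{k+1}\ge-0.001$. Hence at date $t$

$$Q_k\le0.011+Q_{k-1}/2\le0.022,\qquad P_k\le Q_k+Q_{k-1}+z(k,k+1)\le0.32 .$$

The record at date $t$ is thus in phase $k+1$ as well. Since Row does not point at $k$, the preceding paragraph applies with $k+1$ in place of $k$. This proves the claim.

Now suppose that a Nash equilibrium lies within $0.005$ of beliefs in phase $k$. By (a) it uses no truces, so (d) and (e) apply to all the strategies it uses. It has $P_{k-1}\le0.325$, so $Q_{k-1}=0$. Then Row never guesses $k-1$, and since $\psi_k\ge0.01$ he never points at $k$.

Thus $P_k=0$, which gives $Q_k=0$ and $Q_{k+1}=1$. Row therefore guesses $k+1$, and since $\psi_{k+1}=0.01$ he points at $k-1$. This makes $P_{k-1}=1$, a contradiction. Case i) is settled.

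Case i) covers every discount function with $d(0)<\frac14\sum_n d(n)$, including all those whose sum diverges. For the others, normalize so that $\sum_n d(n)=1$ and $d(0)\ge1/4$. These require finitely many further games.

If $d(0)\ge2/3$, take the $2\times2$ game in which matching pays 1 and mismatching pays 0. In all nearby games, the unique best reply to the beliefs, or to any mixture within $0.005$ of them, is the opponent's last choice. Starting from $(1,2)$, the players exchange strategies forever, and no equilibrium lies within $0.005$ of the beliefs.

If $1/4\le d(0)\le2/3$, let $v_h$ be the sum of $d(n)$ over $n\equiv h\pmod 5$. Since $d$ is nonincreasing, $v_0$ is the largest coordinate and $d(0)\le v_0\le d(0)+1/5$. So $v$ belongs to the compact set $V$ of probability vectors whose largest coordinate lies in $[1/4,\,13/15]$.

For $v\in V$, let $G_v$ be the game in which each player has five plans, numbered modulo 5, and plan $k$ earns $v_{k-1-h}$ against plan $h$. Add truces as before. Against the belief that gives plan $h$ probability $v_{t-h}$, every truce earns at most $-1.4$, while plan $k$ earns

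$$\sum_h v_{k-1-h}\,v_{t-h}.$$

The five cyclic shifts of $v$ are distinct, because $v$ is not uniform and 5 is prime. By the Cauchy–Schwarz inequality the unique best reply is $k=t+1$. Choose $0<\rho_v<0.005$ so that this remains true, for every $t$, when the payoffs move by at most $\rho_v$ and the belief by at most $3\rho_v$. Cover $V$ by finitely many open balls with centers $v$ and radii $\rho_v$.

Given $d$, take a center $v$ whose ball contains the vector obtained from $d$. Let both players use plan $t$ modulo 5 at date $t$. For large $t$ the beliefs are within $2\rho_v$ of the corresponding shift of $v$, so this is a $w$-sequence in every game within $\rho_v$ of $G_v$. It contains no truce. An equilibrium within $\rho_v$ of the beliefs would have to be pure, which is impossible because $13/15+3\rho_v<1$.

Finally, place $H_r$, the $2\times2$ game and these finitely many games $G_v$ along the diagonal of one payoff matrix. Give both players $-100$ when they choose from different components. The result is a coordination game. In it, and in all nearby games, best replies to a belief that puts at least $0.99$ on one component lie in that component.

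The sequences constructed above therefore remain $w$-sequences, and any equilibrium within $0.005$ of their beliefs is an equilibrium of the component. Take $\mathcal G$ to be a small neighborhood of this game, and $c$ the least of the finitely many $\rho_v$. ∎

## 5. Noise, memory, and recall

These results give the following answer to the general conjecture of Foster and Young. Short memory is not necessary, even when convergence is demanded in every coordination game (Theorem 2(b)). Noise is necessary when the players share a fixed discount function, and the need for it does not depend on any coincidence in the payoffs (Theorem 4). When the shared weights may vary with the date, noise and short memory can be given up together, at the unavoidable cost of a null set of games (Theorem 2(a)).

The rule of Theorem 2 keeps the main statistical advantage of a long memory. Suppose that $K_t\le\sqrt t$ and that the opponent makes independent draws from a fixed distribution. Then $\sum_s w_{ts}^2\le t^{-1/2}$, so by Hoeffding's inequality and the Borel–Cantelli lemma the belief converges almost surely to that distribution. No bounded-memory weighting rule has this property.

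What such a rule cannot do without is recall. By Theorem 4, a weighting rule whose largest weight tends to zero, and which learns almost every coordination game, must infinitely often increase the weight of an old observation. Recall lets earlier episodes be combined in new proportions, and Lemma 1 shows that this is enough even when both players always see the same combination.

Our theorems concern what is possible, and the proofs give no useful bound on the time needed to coordinate. The rule of Theorem 2 also sometimes weights an older period more heavily than a more recent one. The rule of Theorem 1 never does so, but its spread is often infinite. We do not know whether one rule can both respect recency and have arbitrarily slowly growing spread while learning almost every coordination game.

[^1]: For a given rule, ties arise only in a null set of games, since there are countably many finite histories. Theorems 3 and 4 hold however ties are broken.

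[^2]: The closest positive results that we know rely on private randomness, through independent sampling (Young, 1993; Hurkens, 1995) or random inertia (Marden, Arslan and Shamma, 2009). Kaniovski and Young (1995) treat sampling from an unbounded memory in $2\times2$ games. Benaïm, Hofbauer and Hopkins (2009) study cycles under geometric discounting. The aim of defeating a whole class of dynamics with one family of examples goes back to Hofbauer and Swinkels (1996). Long phases of constant behavior are a familiar device in learning rules; see Foster and Young (2006). In Section 3 they are not imposed, but follow from best replies made in every period. The random weights used there resemble the block bootstrap of Künsch (1989).

[^3]: A product set that contains its best replies is *closed under rational behavior* in the sense of Basu and Weibull (1991).

[^4]: This is the standard construction of a synchronizing word for a finite automaton.

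## References

Basu, Kaushik, and Jörgen W. Weibull (1991): "Strategy Subsets Closed under Rational Behavior," *Economics Letters*, 36, 141-146.

Benaïm, Michel, Josef Hofbauer, and Ed Hopkins (2009): "Learning in Games with Unstable Equilibria," *Journal of Economic Theory*, 144, 1694-1709.

Brown, George W. (1951): "Iterative Solution of Games by Fictitious Play," in T. C. Koopmans, ed., *Activity Analysis of Production and Allocation*, pp. 374-376, New York: Wiley.

Foster, Dean P., and H. Peyton Young (1996): "On the Nonconvergence of Fictitious Play in Coordination Games," Working Paper WP-96-33, IIASA, Laxenburg. Published in *Games and Economic Behavior*, 25 (1998), 79-96.

Foster, Dean P., and H. Peyton Young (2006): "Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent," *Theoretical Economics*, 1, 341-367.

Fudenberg, Drew, and David Kreps (1993): "Learning Mixed Equilibria," *Games and Economic Behavior*, 5, 320-367.

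Hofbauer, Josef, and Jeroen Swinkels (1996): "A Universal Shapley Example." Preprint.

Hurkens, Sjaak (1995): "Learning by Forgetful Players," *Games and Economic Behavior*, 11, 304-329.

Kaniovski, Yuri, and H. Peyton Young (1995): "Learning Dynamics in Games with Stochastic Perturbations," *Games and Economic Behavior*, 11, 330-363.

Künsch, Hans R. (1989): "The Jackknife and the Bootstrap for General Stationary Observations," *Annals of Statistics*, 17, 1217-1241.

Marden, Jason R., Gürdal Arslan, and Jeff S. Shamma (2009): "Joint Strategy Fictitious Play with Inertia for Potential Games," *IEEE Transactions on Automatic Control*, 54, 208-220.

Monderer, Dov, and Lloyd S. Shapley (1996): "Fictitious Play Property for Games with Identical Interests," *Journal of Economic Theory*, 68, 258-265.

Robinson, Julia (1951): "An Iterative Method of Solving a Game," *Annals of Mathematics*, 54, 296-301.

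Shapley, Lloyd S. (1964): "Some Topics in Two-Person Games," in M. Dresher, L. S. Shapley, and A. W. Tucker, eds., *Advances in Game Theory*, pp. 1-28, Princeton: Princeton University Press.

Young, H. Peyton (1993): "The Evolution of Conventions," *Econometrica*, 61, 57-84.
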